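\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Chaining, trees and measures without selection of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Wang and Wu proved two theorems for translation-invariant families of
distances whose balls are convex and contract from one scale to the next:
a growth condition produces a partition scheme, and the partition,
majorizing-measure and separation-tree functionals are equivalent. We give
short, self-contained proofs of both theorems, with explicit constants.

The chaining sum is bounded by adding up one linear inequality, which holds
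at every level of Talagrand's greedy partition. Neither a selection of scales
nor an interpolation functional is needed. The partition theorem then
requires no linear structure and no convexity or contraction of the balls.
For the equivalence of the three functionals, these assumptions can be
replaced by a three-step triangle inequality which they imply.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

Consider a canonical process $X_t=\sum_{i\ge1}t_iX_i$, $t\in T$, built from
independent centered random variables. In the Gaussian case, Talagrand's
majorizing-measure theorem \cite{T87} expresses $\mathsf E\sup_{t\in T}X_t$,
up to universal constants, through a single metric on $T$. Other laws call
for a whole family of distances, as in the work of Talagrand \cite{T94},
Lata{\l}a \cite{L97}, and Bednorz and Lata{\l}a \cite{BL}. A central step in
this theory is deterministic: a local growth estimate has to be turned into a
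sequence of partitions. See \cite[Sections 2.9 and 8.1]{T21} for theorems of
this kind.

Trees give a dual description. Gu\'edon and Zvavitch \cite{GZ} observed that,
in a metric space, the size of the largest packing tree satisfies a growth
condition. Borst, Dadush, Olver and Sinha \cite{BDOS} obtained the same
duality by convex optimization, and Hu, Ulyanov and Wang \cite{HUW} extended
it to regular log-concave tails. Hu, Wang and Wu
\cite[Theorems 1.1 and 1.2]{HWW} then proved a partition theorem and a tree
representation for abstract families of distances. The purpose of this note
is to prove these two theorems more simply.

We first fix the notation, which follows \cite{HWW}. Let $T$ be any non-empty
set, let $\kappa\ge5$ be an integer, and let
\[
r=2^{\kappa-3},\qquad N_0=1,\qquad N_n=2^{2^n}\quad(n\ge1).
\]
A \emph{family of distances} consists of maps
$\varphi_j:T\times T\to[0,\infty]$, $j\in\mathbb Z$, with
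\begin{gather}
\varphi_j(t,t)=0,\qquad
\varphi_j(s,t)=\varphi_j(t,s)\le\varphi_{j+1}(s,t),\label{eq:basic}\\
\varphi_j(s,t)\le2\bigl(\varphi_j(s,u)+\varphi_j(u,t)\bigr)
\label{eq:triangle}
\end{gather}
for all $s,t,u\in T$. Its balls are
$B_j(t,c)=\{s\in T:\varphi_j(t,s)\le c\}$. We are also given a distance $d_0$
on $T$ such that
\begin{equation}\label{eq:initial}
d_0(s,t)\le r^{-j}\quad\Longrightarrow\quad\varphi_j(s,t)\le1.
\end{equation}
For non-empty $A\subset T$ and $n\ge1$, let
\begin{align*}
j_0(A)&=\sup\{j\in\mathbb Z:d_0\le r^{-j}\text{ on }A\times A\},\\
j_n^\varphi(A)&=\sup\{j\in\mathbb Z:\varphi_j\le2^n\text{ on }A\times A\},
\end{align*}
and abbreviate $j_0(T)$ to $j_0$. Our conventions are
$\sup\varnothing=-\infty$, $r^{-\infty}=0$ and $r^{\infty}=\infty$. When
$j_0$ is an integer, \eqref{eq:initial} gives $\varphi_{j_0}\le1$ on
$T\times T$.

A \emph{partition scheme} is a sequence $(\mathcal A_n)_{n\ge0}$ of
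successively finer partitions of $T$ with $|\mathcal A_n|\le N_n$. Writing
$A_n(t)$ for the cell of $\mathcal A_n$ that contains $t$, the partition
functional is
\[
\gamma_\varphi(T)=r^{-j_0}+\inf_{(\mathcal A_n)}\sup_{t\in T}
\sum_{n\ge1}2^nr^{-j_n^\varphi(A_n(t))}.
\]

\begin{definition}\label{def:growth}
Let $F_n$, $n\ge0$, map the subsets of $T$ to $[0,\infty]$, with $F_n(A)$
non-decreasing in $A$ and non-increasing in $n$. The \emph{growth condition}
is the following requirement. Let $n\ge1$, $j\in\mathbb Z$, $u\in T$ and
$m=N_n/2$. Whenever $t_1,\ldots,t_m\in B_j(u,2^n)$ and $H_1,\ldots,H_m$
satisfy
\begin{equation}\label{eq:configuration}
\varphi_{j+1}(t_\ell,t_{\ell'})>2^{n+1}\quad(\ell\ne\ell'),
\qquad
\varnothing\ne H_\ell\subset B_{j+2}(t_\ell,2^{n+\kappa}),
\end{equation}
one has
\begin{equation}\label{eq:growth}
F_n\Bigl(\bigcup_{\ell\le m}H_\ell\Bigr)
\ge2^nr^{-j-1}+\min_{\ell\le m}F_{n+1}(H_\ell).
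\end{equation}
\end{definition}

\begin{theorem}\label{thm:partition}
Suppose that \eqref{eq:basic}--\eqref{eq:initial} hold, that
$j_0\in\mathbb Z$, and that $(F_n)$ satisfies the growth condition. Then one
can find a partition scheme $(\mathcal A_n)$ and, for each
$A\in\mathcal A_n$, a label $q_n(A)\in\mathbb Z$ and a center $t_{n,A}\in T$
with
\begin{equation}\label{eq:cell}
A\subset B_{q_n(A)}(t_{n,A},2^n),
\end{equation}
such that $q_{n+1}(A')-q_n(A)\in\{0,1\}$ for every
$A'\in\mathcal A_{n+1}$ contained in $A$, and
\begin{equation}\label{eq:sum}
\sup_{t\in T}\sum_{n\ge0}2^nr^{-q_n(A_n(t))}
\le8\kappa rF_0(T)+9r^{-j_0}.
\end{equation}
Moreover,
\begin{equation}\label{eq:gamma}
\gamma_\varphi(T)\le32\kappa rF_0(T)+39r^{-j_0}.
\end{equation}
\end{theorem}

The second theorem involves two more functionals. One is $\rho_\varphi(T)$,
the supremum of the sizes of the parameterized separation trees in $T$; its
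definition is recalled in Section~\ref{sec:trees}. For the other, let $\mu$
range over the probability measures carried by countable subsets of $T$, and
let
\begin{gather*}
k_n^\mu(t)=\sup\{j\in\mathbb Z:\mu(B_j(t,2^n))\ge N_n^{-1}\},\\
I_\mu(t)=r^{-j_0}+\sum_{n\ge1}2^nr^{-k_n^\mu(t)},
\qquad
\mathcal M_\varphi(T)=\inf_\mu\sup_{t\in T}I_\mu(t).
\end{gather*}
To bound $\rho_\varphi(T)$ from below we need a three-step triangle
inequality: for all $n\ge1$, $j\in\mathbb Z$ and $t,s,s',t'\in T$,
\begin{equation}\label{eq:three}
\max\{\varphi_{j+2}(t,s),\varphi_{j+2}(s,s'),\varphi_{j+2}(s',t')\}
\le2^{n+\kappa}
\ \Longrightarrow\ 
\varphi_{j+1}(t,t')\le2^{n+1}.
\end{equation}

\begin{theorem}\label{thm:tree}
Under \eqref{eq:basic}--\eqref{eq:initial},
\[
\rho_\varphi(T)\le7r\,\mathcal M_\varphi(T)
\qquad\text{and}\qquad
\mathcal M_\varphi(T)\le3\,\gamma_\varphi(T).
\]
If \eqref{eq:three} holds as well, then
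\[
\gamma_\varphi(T)\le40\kappa\,\rho_\varphi(T),
\]
so the three functionals agree up to factors depending only on $r$.
\end{theorem}

These statements contain \cite[Theorems 1.1 and 1.2]{HWW}. In that paper $T$
lies in a vector space, and both the partition theorem and the equivalence
assume that the balls are convex and contract from one scale to the next.
Lemma~\ref{lem:linear} checks that those hypotheses imply ours.

The difficult part is \eqref{eq:sum}. The usual method, due to Talagrand,
selects a set of dominant indices by \cite[Lemma 2.9.5]{T21} and bounds only
the selected terms by decreases of the functionals. The proof in \cite{HWW}
selects twice, divides the surviving indices into $\kappa$ residue classes,
and compares dilated balls at distant scales. In their proof of the Bernoulli
theorem, Bednorz, Martynek and Meller \cite[Section 6]{BMM} use one selection
followed by a bound on overlaps. Van Handel \cite{vH} takes another route,
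adapted to families of distances in \cite[Section 3]{HUW}: an interpolation
functional gives entropy bounds for all subsets of $T$, and a contraction
principle converts them into partitions.

We estimate every term instead. Let $a_n$ be the $n$th term of the sum in
\eqref{eq:sum} and let $f_n=F_n(A_n(t))$. We show that the greedy partition
satisfies
\begin{equation}\label{eq:key}
a_{n+1}\le\tfrac12a_n+\tfrac14a_{n+\kappa}+2r(f_n-f_{n+\kappa}),
\qquad n\ge1.
\end{equation}
On summing over $n$, the last term telescopes, and the other two are absorbed
by the left-hand side because $\frac12+\frac14<1$. Also, the three
inequalities of Theorem~\ref{thm:tree} form a cycle. Thus we do not need the
passage from measures to partitions, which \cite{HWW} takes from
\cite[Theorem 11.6.3]{T21}, and the proofs below use no outside result.

Our contribution is \eqref{eq:key} and its use in place of the arguments just
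described. The splitting rule is Talagrand's \cite[Section 2.9]{T21}. The
alternative behind \eqref{eq:key}, that the label either rises twice within
$\kappa$ steps or produces a larger term, is used at the selected indices in
\cite[Lemma 6.2]{BMM}. Absorbing a fraction of the chaining sum is the idea of
the contraction principle of \cite{vH}. The two elementary comparisons with
$\mathcal M_\varphi$ and the joining of trees follow \cite{HWW}; the last
idea goes back to \cite{GZ}. We do not treat the pointwise variant, the
algorithm, or the conjecture on Bernoulli processes in \cite{HWW}.

Section~\ref{sec:basic} compares our hypotheses with those of \cite{HWW} and
builds a measure from a partition scheme. Theorem~\ref{thm:partition} is
proved in Section~\ref{sec:partition}, and Theorem~\ref{thm:tree} in
Section~\ref{sec:trees}.

\section{The linear setting and basic comparisons}\label{sec:basic}

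In \cite{HWW}, $T$ is a subset of a real vector space $E$, and the maps
$\varphi_j$ are defined on $E\times E$ and are translation invariant. With
$V_j(c)=\{x\in E:\varphi_j(0,x)\le c\}$, the two assumptions on balls made
there are
\begin{equation}\label{eq:balls}
aV_j(c)+bV_j(c)\subset(a+b)V_j(c),
\qquad
V_{j+1}(2^{n+\kappa})\subset\tfrac1{20}V_j(2^n),
\end{equation}
for $a,b,c\ge0$, $j\in\mathbb Z$ and $n\ge0$. The growth condition of
\cite{HWW} is Definition~\ref{def:growth} with the inclusion in
\eqref{eq:configuration} replaced by
$H_\ell\subset T\cap\bigl(t_\ell+4V_{j+2}(2^{n+\kappa})\bigr)$.

\begin{lemma}\label{lem:linear}
In this setting, suppose that \eqref{eq:balls} holds. Then \eqref{eq:three}
holds, and the growth condition of \cite{HWW} implies that of
Definition~\ref{def:growth}.
\end{lemma}

\begin{proof}
Let $V=V_{j+2}(2^{n+\kappa})$. Since $0\in V$, we have
$aV\subset aV+(b-a)V\subset bV$ for $0\le a\le b$. In particular
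$B_{j+2}(t,2^{n+\kappa})\subset t+V\subset t+4V$, which proves the second
assertion. Under the premise of \eqref{eq:three},
\[
t'-t\in V+V+V\subset3V\subset20V\subset V_{j+1}(2^n),
\]
which proves the first.
\end{proof}

\begin{proposition}\label{prop:measure}
If \eqref{eq:basic}--\eqref{eq:initial} hold and $j_0\in\mathbb Z$, then
$\mathcal M_\varphi(T)\le3\gamma_\varphi(T)$.
\end{proposition}

\begin{proof}
Take any partition scheme. For each $n\ge1$, place mass $2^{-n}N_n^{-1}$ at
one point of each cell of $\mathcal A_n$. The total mass is at most $1$, so
normalizing gives a probability measure $\mu$ with
\[
\mu(A_n(t))\ge2^{-n}N_n^{-1}\ge N_{n+1}^{-1},\qquad n\ge1,\ t\in T.
\]
For every integer $j\le j_n^\varphi(A_n(t))$, the ball $B_j(t,2^{n+1})$
contains $A_n(t)$. Hence $k_{n+1}^\mu(t)\ge j_n^\varphi(A_n(t))$. Also
$k_1^\mu(t)\ge j_0$, because $B_{j_0}(t,2)=T$. It follows that
\[
I_\mu(t)\le3r^{-j_0}+2\sum_{n\ge1}2^nr^{-j_n^\varphi(A_n(t))}
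\]
for all $t\in T$. As the scheme was arbitrary, the proposition follows.
\end{proof}

\section{The greedy partition and the proof of
Theorem~\ref{thm:partition}}\label{sec:partition}

The hypotheses of Theorem~\ref{thm:partition} are in force throughout this
section. If $F_0(T)=\infty$, the theorem holds with $\mathcal A_n=\{T\}$ and
$q_n(T)=j_0$ for all $n$. We therefore assume that $F_0(T)<\infty$, so that
every $F_n(A)$ is finite.

\subsection{The construction}

Start with $\mathcal A_0=\mathcal A_1=\{T\}$, with label $j_0$ and an
arbitrary center. Then \eqref{eq:cell} holds, since $\varphi_{j_0}\le1$.

Let $n\ge1$, and let $A\in\mathcal A_n$ have label $q$ and satisfy
\eqref{eq:cell}. Consider the set of points near which the functional drops:
\begin{equation}\label{eq:drop}
C_n(A)=\bigl\{s\in A:
F_{n+1}\bigl(A\cap B_{q+2}(s,2^{n+\kappa})\bigr)
\le F_n(A)-2^nr^{-q-1}\bigr\}.
\end{equation}
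The set $D=A\setminus C_n(A)$ cannot contain $N_n/2$ points $t_\ell$ whose
mutual $\varphi_{q+1}$-distances all exceed $2^{n+1}$. If it did, the growth
condition with $j=q$, $u=t_{n,A}$ and
$H_\ell=A\cap B_{q+2}(t_\ell,2^{n+\kappa})$ would give
\[
F_n(A)\ge2^nr^{-q-1}+F_{n+1}(H_\ell)
\]
for some $\ell$, which says that $t_\ell\in C_n(A)$.

Taking a maximal family of points of $D$ separated in this way, we cover $D$
by fewer than $N_n/2$ balls $B_{q+1}(t_\ell,2^{n+1})$ with $t_\ell\in D$.
Assign each point of $D$ to the first ball that contains it. The cells of
$\mathcal A_{n+1}$ inside $A$ are the non-empty sets among the following:
\begin{itemize}
\item the pieces of $D$, each with label $q+1$ and with the center $t_\ell$
of its ball;
\item the set $C_n(A)$, with the same label and center as $A$.
\end{itemize}
They satisfy \eqref{eq:cell} at level $n+1$, and
$|\mathcal A_{n+1}|\le N_n\cdot N_n/2\le N_{n+1}$. Observe that the center
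changes only when the label rises, and that it is then chosen inside the cell
being split.

\subsection{The chaining sum}

\begin{proposition}\label{prop:sum}
The partition scheme just constructed satisfies \eqref{eq:sum}.
\end{proposition}

\begin{proof}
Let $t\in T$, and write $A_n=A_n(t)$ and $q(n)=q_n(A_n)$. To keep all sums
finite, fix an integer $M\ge1$ and put
\[
a_n=2^nr^{-q(n)},\quad f_n=F_n(A_n)\quad(n\le M),
\qquad\qquad a_n=f_n=0\quad(n>M).
\]
We prove \eqref{eq:key} for these sequences. Since $(f_n)$ is non-increasing,
the three terms on the right are non-negative, and it is enough to bound
$a_{n+1}$ by one of them. We may assume that $1\le n<M$.

If $q(n+1)=q(n)+1$, then $a_{n+1}=2a_n/r\le a_n/2$, as $r\ge4$. So suppose
that $q(n+1)=q(n)$. Then $a_{n+1}=2a_n$ and $A_{n+1}=C_n(A_n)$, and
\eqref{eq:drop} reads
\begin{equation}\label{eq:stay}
a_{n+1}\le2r\Bigl(f_n-
F_{n+1}\bigl(A_n\cap B_{q(n)+2}(s,2^{n+\kappa})\bigr)\Bigr),
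\qquad s\in A_{n+1}.
\end{equation}
In particular $a_{n+1}\le2rf_n$, which settles the case $n+\kappa>M$. For
$n+\kappa\le M$ there are two possibilities.

\smallskip
\emph{Case 1: $q(n+\kappa)\le q(n)+1$.} Then
$a_{n+\kappa}\ge2^\kappa r^{-1}a_n=8a_n=4a_{n+1}$.

\smallskip
\emph{Case 2: $q(n+\kappa)\ge q(n)+2$.} Let $s$ be the center of
$A_{n+\kappa}$. The label has risen since level $n+1$, so $s$ was chosen in a
cell $A_k$ with $k\ge n+1$. Thus $s\in A_{n+1}$. By \eqref{eq:cell} and
\eqref{eq:basic},
\[
A_{n+\kappa}\subset A_n\cap B_{q(n)+2}(s,2^{n+\kappa}).
\]
Since $F_{n+\kappa}\le F_{n+1}$, inequality \eqref{eq:stay} gives
$a_{n+1}\le2r(f_n-f_{n+\kappa})$.

\smallskip
This proves \eqref{eq:key}. Summing it over $n\ge1$, and writing
$S=a_1+\dots+a_M$, we get
\[
S-a_1\le\tfrac12S+\tfrac14S+2r(f_1+\dots+f_\kappa).
\]
Hence $S\le4a_1+8\kappa rF_0(T)$. Since $a_0+4a_1=9r^{-j_0}$, letting
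$M\to\infty$ yields \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Only \eqref{eq:gamma} is left. By \eqref{eq:cell} and \eqref{eq:triangle},
$j_{n+2}^\varphi(A)\ge q_n(A)$ for all $n\ge0$ and $A\in\mathcal A_n$. Also
$j_1^\varphi(T)\ge j_0$. The delayed scheme
$\{T\},\{T\},\mathcal A_0,\mathcal A_1,\ldots$ therefore gives
\[
\gamma_\varphi(T)
\le3r^{-j_0}+4\sup_{t\in T}\sum_{n\ge0}2^nr^{-q_n(A_n(t))}
\le32\kappa rF_0(T)+39r^{-j_0}.
\qedhere
\]
\end{proof}

\section{Separation trees and the proof of
Theorem~\ref{thm:tree}}\label{sec:trees}

We recall the trees of \cite[Section 4]{HWW}. A \emph{tree} with root
$H\subset T$ is a finite family $\mathcal T$ of non-empty subsets of $H$,
called nodes, which includes $H$ and in which any two nodes are nested or
disjoint. The \emph{children} of a node are the maximal nodes strictly
contained in it. A node without children is \emph{terminal}, and
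$S_{\mathcal T}$ is the union of the terminal nodes.

\begin{definition}\label{def:tree}
A \emph{(parameterized) separation tree} is a tree in which each node $A$
other than the root carries an integer $\mathbf n(A)\ge1$ and a value
$\mathbf j(A)\in\mathbb Z\cup\{\infty\}$, subject to the following rules. The
children of a non-terminal node $A$ all carry the same pair $(n,j)$, and
$n>\mathbf n(A)$ unless $A$ is the root. When $|A|<N_n/2$, the children are
the singletons of $A$ and $j=\infty$. Otherwise $j$ is finite, there are
exactly $N_n/2$ children, and any two distinct children $A',A''$ satisfy
\begin{equation}\label{eq:separation}
\inf\{\varphi_{j+2}(s',s''):s'\in A',\ s''\in A''\}>2^n.
\end{equation}
\end{definition}

For a separation tree $\mathcal T$ with root $H$, let
\[
v(\mathcal T)=\min_{t\in S_{\mathcal T}}
\sum_{\substack{A\in\mathcal T\setminus\{H\}\\ t\in A}}
2^{\mathbf n(A)}r^{-\mathbf j(A)},
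\qquad
\operatorname{Size}(\mathcal T)=r^{-j_0(H)}+v(\mathcal T).
\]
Then $\rho_\varphi(T)$ is the supremum of $\operatorname{Size}(\mathcal T)$
over all separation trees whose root is a subset of $T$. The tree $\{T\}$
shows that $\rho_\varphi(T)\ge r^{-j_0}$.

\begin{proposition}\label{prop:lower}
If \eqref{eq:basic}--\eqref{eq:initial} hold and $j_0\in\mathbb Z$, then
$\rho_\varphi(T)\le7r\mathcal M_\varphi(T)$.
\end{proposition}

\begin{proof}
Given $\mu$ and a separation tree $\mathcal T$ with root $H$, we walk from $H$
to a terminal node. Let $(n,j)$ be the pair carried by the children of the
current node.

Suppose that $n\ge3$ and $j<\infty$. By \eqref{eq:triangle} and
\eqref{eq:separation}, the neighborhoods
$\bigcup_{t\in A}B_{j+2}(t,2^{n-2})$ of the $N_n/2$ children $A$ are pairwise
disjoint. Move to a child $A$ whose neighborhood has measure at most
$2/N_n<1/N_{n-2}$. Every $t\in A$ then has $k_{n-2}^\mu(t)\le j+1$, so that
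\[
2^nr^{-j}\le4r\cdot2^{n-2}r^{-k_{n-2}^\mu(t)}.
\]
In the other cases move to any child. If $j=\infty$, then $2^nr^{-j}=0$. If
$n\le2$ and $j<\infty$, then \eqref{eq:separation} and $\varphi_{j_0}\le1$
force $j+2>j_0$, so that $2^nr^{-j}\le2^nr\cdot r^{-j_0}$.

Let $t$ be a point of the terminal node that we reach. The nodes containing
$t$ are exactly those visited, and no value of $n$ occurs twice among them.
Since $j_0(H)\ge j_0$,
\[
\operatorname{Size}(\mathcal T)
\le(1+6r)r^{-j_0}+4r\sum_{n\ge1}2^nr^{-k_n^\mu(t)}
\le7rI_\mu(t).
\]
As $\mathcal T$ and $\mu$ were arbitrary, the proposition follows.
\end{proof}

\begin{proposition}\label{prop:upper}
If \eqref{eq:basic}--\eqref{eq:initial} and \eqref{eq:three} hold and
$j_0\in\mathbb Z$, then $\gamma_\varphi(T)\le40\kappa\rho_\varphi(T)$.
\end{proposition}

\begin{proof}
Let $F_n(\varnothing)=0$. For non-empty $U\subset T$, let
$F_n(U)=r^{-1}\sup v(\mathcal T)$, where $\mathcal T$ runs over the separation
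trees with root contained in $U$ and with $\mathbf n\ge n$ at all non-root
nodes. Trees with a single node are allowed. Clearly $F_n(U)$ is
non-decreasing in $U$ and non-increasing in $n$, and
$rF_0(T)\le\rho_\varphi(T)$.

To check the growth condition, take $t_\ell$ and $H_\ell$,
$\ell\le m=N_n/2$, as in \eqref{eq:configuration}. By \eqref{eq:three},
\begin{equation}\label{eq:far}
\varphi_{j+2}(s,s')>2^{n+\kappa},
\qquad s\in H_\ell,\ s'\in H_{\ell'},\ \ell\ne\ell'.
\end{equation}
For each $\ell$, take any tree $\mathcal T_\ell$ allowed in the definition of
$F_{n+1}(H_\ell)$, and call its root $K_\ell$. By \eqref{eq:far}, these roots
are pairwise disjoint and satisfy \eqref{eq:separation}. In particular
$K=\bigcup_\ell K_\ell$ has at least $m$ points. Give each $K_\ell$ the pair
$(n,j)$. Then $\mathcal T=\{K\}\cup\bigcup_\ell\mathcal T_\ell$ is a
separation tree, it is allowed in the definition of
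$F_n(\bigcup_\ell H_\ell)$, and
\[
v(\mathcal T)=2^nr^{-j}+\min_{\ell\le m}v(\mathcal T_\ell).
\]
Dividing by $r$ and taking the supremum over each $\mathcal T_\ell$ gives
\eqref{eq:growth}. By Theorem~\ref{thm:partition} and $\kappa\ge5$,
\[
\gamma_\varphi(T)\le32\kappa rF_0(T)+39r^{-j_0}
\le(32\kappa+39)\rho_\varphi(T)\le40\kappa\rho_\varphi(T).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For $j_0\in\mathbb Z$, combine Propositions~\ref{prop:measure},
\ref{prop:lower} and~\ref{prop:upper}, and recall that $\kappa=3+\log_2r$.
For $j_0=-\infty$, each of the three functionals is at least
$r^{-j_0}=\infty$. For $j_0=\infty$, \eqref{eq:initial} gives $\varphi_j\le1$
on $T\times T$ for every $j$. Then all the indices $j_0(A)$, $j_n^\varphi(A)$
and $k_n^\mu(t)$ equal $\infty$, and \eqref{eq:separation} fails for every
finite $j$. Hence all three functionals are zero.
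\end{proof}

\end{document}
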